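# A Square-Root Law for Memory-Limited Decentralized Stochastic Control with Bounded Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-limited decentralized stochastic control (ML-DSC) replaces the observation history of each controller by a finite-dimensional memory. We determine, up to logarithms, the worst-case price of this replacement. We consider finite-horizon problems with bounded costs and bounded signals in white noise. The controls act through noisy drifts, the coefficients are sufficiently smooth in each control (automatic for finite control sets), and no controller's own control appears in its observation drift. We prove that $d$ noisy memory variables per controller come within $O(\log d/\sqrt d)$ of the optimum over all history-dependent policies. The constant depends only on a signal energy and a cost scale, and neither convexity nor nested information is needed. If each memory holds $B$ nats, the worst-case loss is $B^{-1/2}$ up to a factor $O((\log B)^{3/2})$. Estimation among the controllers almost produces this rate by itself. For a constant state with $2^{p+1}$ values, the worst-case loss is exponentially small in $B$ for one controller, but at least of order $B^{-1/2-2/p}$ for two.

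## I. INTRODUCTION

Sensor networks, robot teams and networked control systems are run by agents that see different noisy signals and can store only a small part of what they see.

The standard model, decentralized stochastic control (DSC), lets every controller use its entire observation history. Each controller must then estimate what the others have seen, while they do the same. Tottori and Kobayashi [1] proposed to cut this regress by giving each controller a finite-dimensional memory. They called the resulting problem memory-limited DSC (ML-DSC) and studied it through Hamilton–Jacobi–Bellman and Fokker–Planck (HJB–FP) equations.

Their work leaves open how close ML-DSC comes to the conventional DSC, and hence how large the memories must be. The natural memory of a controller is its posterior of the state and of the other memories. This posterior is larger than the memories it describes, so the requirement does not close. Sampling the observations at a fixed rate gives no uniform answer either, because controllers can signal at arbitrarily high frequencies.

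We answer the question for finite-horizon problems with bounded signals and costs, under the structural assumptions of Sec. II. With $d$ noisy memory variables per controller, the loss is $O(\log d/\sqrt d)$. With $B$ nats per controller, it is $O((\log B)^{3/2}/\sqrt B)$ (Theorem 2). The constants do not depend on the dimensions of the state and the observations, and the coefficients need only be measurable in time and state. The exponent $1/2$ cannot be improved, and the exponential dependence of the constant on the signal energy is necessary (Theorem 4).

The regress closes because a controller can summarize any environment of bounded signal energy by a memory whose size does not depend on the complexity of that environment (Theorem 1). The other controllers are part of the environment, so the controllers can be compressed one at a time.

We also make precise the premise of [1] that estimating other controllers is harder than estimating the state. For a constant state with finitely many values, one controller attains accuracy $\epsilon$ with $O(\log(1/\epsilon))$ nats. In the worst case, two controllers need a power of $1/\epsilon$, and the power tends to $2$ as the number of values grows (Theorem 3).

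The closest continuous-time work is that of Pradhan and Yüksel [3], who prove near optimality of discrete-time policies by qualitative weak-convergence arguments. For one controller in discrete time, there are bounds based on filter stability [4], on a given approximate information state [5], and on quantized beliefs of a finite model [6]. We know of no earlier bound on the loss of ML-DSC that is uniform over the plant and the other controllers.

Several of our tools are classical. The change of measure is Witsenhausen's static reduction [7], in the continuous-time form used in [3]. Generating features from the cost and closing them under the dynamics is the idea of value-directed compression [8], and our expansion is related to Wiener chaos filters [9]. Trading a Hilbert–Schmidt bound for a low-rank approximation in a weaker norm underlies the weak regularity lemma [10]. The lower bounds adapt the index problem of one-way communication [11].

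Sec. II describes DSC and the assumptions. Sec. III defines the memories and isolates one controller. Sec. IV constructs the memories and states the upper bound. Sec. V gives the lower bounds, and Sec. VI concludes.

## II. REVIEW OF DECENTRALIZED STOCHASTIC CONTROL

There are $N$ controllers. Controller $i$ chooses $u^i_t$ in a compact metric space $U^i$. We write $u=(u^1,\dots,u^N)$, and $u^{-i}$ omits $u^i$. The state and the observations are finite-dimensional and satisfy

$$dx_t=b(t,x_t)dt+\sigma(t,x_t)\big(h^0(t,x_t,u_t)dt+d\omega_t\big),\tag{1}$$

$$dy^i_t=h^i(t,x_t,u^{-i}_t)dt+d\nu^i_t,\qquad y^i_0=0,\tag{2}$$

where $\omega,\nu^1,\dots,\nu^N$ are independent Wiener processes. Controllers can thus signal both through the state and directly. They minimize

$$J[u]=\mathbb E_P\Big[\int_0^T f(t,x_t,u_t)dt+g(x_T)\Big].\tag{3}$$

All coefficients are Borel, and $h^0,\dots,h^N,f,g$ are bounded.

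We use the weak formulation. We assume that $dx=b\,dt+\sigma\,dy^0$, with $y^0$ a Wiener process, has a weak solution with the given initial law, and we fix one on a filtered space with measure $Q^0$. A *policy* of controller $i$ is a filtered probability space $(\Omega^i,(\mathcal F^i_t),Q^i)$ with a Wiener process $y^i$ and a progressive $U^i$-valued process $u^i$. This covers all causal functions of $y^i$, with private randomization allowed. Given $N$ policies, define $P$ by

$$\frac{dP}{d(Q^0\otimes\cdots\otimes Q^N)}=\exp\sum_{j=0}^N\Big(\int_0^T h^j\cdot dy^j-\frac12\int_0^T|h^j|^2dt\Big).\tag{4}$$

By Girsanov's theorem, (1) and (2) hold under $P$. Let $J^*$ be the infimum of $J$ over all policies. Put $h^{-i}=(h^j)_{0\le j\le N,\,j\ne i}$.

**Assumption 1.** For each $i$, there is a map $\psi^i$ from $[0,T]\times U^i$ to the unit ball of a separable Hilbert space $\mathcal A^i$, Borel in $t$ and continuous in $u^i$, such that

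$$h^{-i}=\bar h^i+H^i\psi^i(t,u^i),\qquad f=\bar f^i+\langle F^i,\psi^i(t,u^i)\rangle,\tag{5}$$

where $\bar h^i,H^i,\bar f^i,F^i$ are bounded Borel functions of $(t,x,u^{-i})$.

The assumption holds in each of the following cases.

- $U^i$ is finite. Take indicator vectors for $\psi^i$.
- The coefficients are polynomials in $u^i$ with bounded coefficients. Take normalized monomials.
- $U^i$ is a cube in $\mathbb R^k$, and the coefficients have bounded derivatives in $u^i$ up to an order $s>k/2$. Take the normalized representer of point evaluation in the Sobolev space $H^s(U^i)$.

From now on, a *problem* means (1)–(3) under all these assumptions. Our bounds depend on it only through the *signal energy* $\mathcal E$ and the *cost scale* $\Gamma$:

$$\begin{aligned}
\mathcal E&=\max_i\,T\big(\sup|h^i|^2+\sup|H^i|_{\rm op}^2\big),\qquad \Gamma=\sum_i\Gamma_i,\\
\Gamma_i&=T\sup|F^i|+\sqrt T\,\sup|H^i|_{\rm op}\,\big(T\sup|\bar f^i|+\sup|g|\big).
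\end{aligned}\tag{6}$$

Here $|\cdot|_{\rm op}$ is the operator norm, and $|\cdot|$ is a Hilbert or Hilbert–Schmidt norm. We write $\|X\|_2$ for the $L^2$ norm of a random variable, and $\|\beta\|^2=\mathbb E\int|\beta_t|^2dt$ for a process. The symbol $C_0$ denotes absolute constants, and $C$ denotes constants of the form $e^{C_0(1+\mathcal E)}$. Both may change from line to line.

## III. MEMORY-LIMITED DECENTRALIZED STOCHASTIC CONTROL

### A. Problem formulation

Following [1], and including intrinsic noise as in [2], a memory-limited controller has the form

$$dz_t=c(t,z_t,u_t)dt+\kappa(t,z_t)dy_t+\eta\,d\xi_t,\qquad u_t=u(t,z_t),\tag{7}$$

where $z_t\in\mathbb R^d$, $\eta>0$ and $z_0=\bar z+\eta\xi_0$. The controller index is omitted. The pair $(y,\xi-\xi_0)$ is a Wiener process in the controller's filtration, and $\xi_0$ is standard Gaussian. Any policy can be supplied with such a $\xi$ by an independent enlargement, which does not change $J$.

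We call the memory *triangular* if it has three properties.

- The drift $c$ is bounded, Borel, and continuous in $(z,u)$.
- The gain $\kappa$ is linear in $z$, with bounded Borel coefficients.
- The vector $z$ splits into ordered blocks, and the rows of $c$ and $\kappa$ for each block depend on $z$ only through later blocks.

For a given control process, a triangular memory is obtained by successive integration. For any Borel feedback $u(t,z)$, a Girsanov transformation of $\xi$ shows that (7) has a weak solution that is unique in law and Markov. This solution is a policy.

A single noiseless real number can store arbitrarily many bits, so we also measure memories by information. Consider any policy of controller $i$. An $\mathcal F^i_\tau$-measurable variable $z_\tau$ in a standard Borel space is a *memory at time $\tau$* if, under $Q^i$, the future $(u^i_t,y^i_t-y^i_\tau)_{t\ge\tau}$ is conditionally independent of $\mathcal F^i_\tau$ given $z_\tau$. Its *size* is the mutual information $I(z_\tau;y^i_{0:\tau})$ under $P$, in nats.

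The state of (7) is a memory at every time. A finite-state controller with $M$ states has a memory of size at most $\log M$ at each update time. Let $J_B$ be the infimum of $J$ over policies in which every controller has, at every time, a memory of size at most $B$.

### B. Problem reformulation

Rescaling time leaves $\mathcal E$ and $\Gamma$ unchanged, so we take $T=1$ here and in Sec. IV.

Fix $i$ and arbitrary policies of the other controllers. The *environment* is the product of the spaces $j\ne i$, including the plant, with its augmented filtration $(\mathcal G_t)$. We equip it with the Girsanov measure $Q^e$ under which $w=y^{-i}-\int\bar h^i dt$ is a Wiener process. Evaluated along $(t,x_t,u^{-i}_t)$, the coefficients $h^i,H^i,F^i$ become $\mathcal G$-progressive processes $h_t,H_t,F_t$. None of these objects depends on the policy of controller $i$.

Write $y=y^i$, $\psi=\psi^i$, $a_t=\psi(t,u^i_t)$ and $Q^c=Q^i$. Let $\mathbb E^e$ and $\mathbb E^c$ be the integrals over the two factors of $Q^e\otimes Q^c$, and let $\mathbb E=\mathbb E^e\mathbb E^c$. By (4) and (5), $dP=L_1\,d(Q^e\otimes Q^c)$, where

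$$dL_t=L_t\big(h_t\cdot dy_t+(H_ta_t)\cdot dw_t\big),\qquad L_0=1.\tag{8}$$

For every policy,

$$\mathbb EL_t^2\le e^{\mathcal E},\qquad \mathbb EL_t^4\le e^{6\mathcal E},\qquad \mathbb E(L_t-L_s)^2\le \mathcal Ee^{\mathcal E}|t-s|.\tag{9}$$

For a process $\beta$ of the environment, define the unnormalized estimate $\rho_t(\beta)=\mathbb E^e[L_t\beta_t]$.

**Lemma 1.** Let $M$ be a square-integrable vector $\mathcal G$-martingale with $d\langle M,w\rangle_t=Z_tdt$. Then $\|Z\|\le\|M_1\|_2$ and

$$d\rho_t(M)=\rho_t(Mh^\top)dy_t+\rho_t(ZH)a_t\,dt.\tag{10}$$

Moreover, there are a constant $\bar J$ and a $\mathcal G$-progressive $\mathcal A^i$-valued process $\beta$ with $\|\beta\|\le\Gamma_i$ such that, for every policy of controller $i$,

$$J=\bar J+\mathbb E^c\int_0^1\langle\rho_t(\beta),a_t\rangle dt.\tag{11}$$

*Proof.* See Appendix A. ∎

## IV. LOW-RANK FILTERING APPROACH

By (11), the controller needs only $\rho_t(\beta)$. However, the Zakai equation (10) does not close, since each estimate is driven by further estimates. We compress at each step of this hierarchy. The errors then add up over the steps of the hierarchy, and no fine time discretization is involved.

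### A. Derivation of the finite-dimensional memory

Suppose that $\|\beta\|\le1$, and fix an integer $d\ge2$. Put

$$n=\lceil128\mathcal E\rceil+1,\qquad m=2^{-n-1}d,\qquad I_k=[(k-1)/n,\,k/n).$$

For a process $r$ of the environment, not necessarily adapted, let

$$\|r\|_{\rm op}^2=\sup_{\mathbb E^eX^2\le1}\int_0^1|\mathbb E^e[Xr_t]|^2dt.$$

We build a forest. Its nodes are sequences $v=(k_0\ge k_1\ge\dots\ge k_j)$ in $\{1,\dots,n\}$, with depth $|v|=j$ and end time $t_v=k_j/n$. Such sequences are nonempty multisets, so

$$\sum_v2^{-|v|}\le2^{n+1}.\tag{12}$$

Each node carries a progressive Hilbert-valued process $\beta^v$ supported on $I_{k_j}$. The roots carry $\beta^{(k)}=\beta1_{I_k}$.

*Compression.* Take the singular value (Karhunen–Loève) expansion $\beta^v_t=\sum_lX_l\phi_l(t)$. The functions $\phi_l$ are deterministic and orthonormal, and the scalar random variables $X_l$ are orthogonal with nonincreasing norms. Keep the first $\lfloor m4^{-|v|}\rfloor$ nonzero terms, or all of them if there are fewer, and call their number $d_v$. This gives $\beta^v_t=\Phi^v_tX^v+r^v_t$ with $X^v\in\mathbb R^{d_v}$ and

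$$\int_0^1(\Phi^v_t)^*\Phi^v_tdt=I,\qquad \|X^v\|_2,\ \|r^v\|\le\|\beta^v\|,\qquad \|r^v\|_{\rm op}\le\frac{2^{|v|}\|\beta^v\|}{\sqrt m}.\tag{13}$$

The last bound holds because the $l$th singular value is at most $\|\beta^v\|/\sqrt l$.

*Differentiation.* If $d_v=0$, the node is a leaf. Otherwise let $M^v_t=\mathbb E^e[X^v|\mathcal G_t]$ and $d\langle M^v,w\rangle=Z^vdt$. For each $k\le k_j$, the child $vk$ carries the pair

$$\beta^{vk}_t=1_{I_k}(t)\,\big(M^v_th_t^\top,\ Z^v_tH_t\big).\tag{14}$$

We give pairs $\gamma=(\gamma_1,\gamma_2)$ the Hilbert norm $|\gamma|^2=2|\gamma_1|^2+2|\gamma_2|^2/n$. Then $\|\beta^{vk}\|^2\le(2\mathcal E/n)\|\beta^v\|^2$, and hence

$$\|\beta^v\|\le8^{-|v|}.\tag{15}$$

The forest is finite, and $\sum_vd_v\le d$ by (12).

*Memory.* Node $v$ gets a block $z^v\in\mathbb R^{d_v}$, intended to track $\rho_t(M^v)$ until time $t_v$. Let $\Pi$ be the projection onto the centered ball of radius $d$, and put $\eta=1/d$. Define $z^v_0=\mathbb E^eX^v+\eta\xi^v_0$ and

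$$dz^v_t=\sum_k(\Phi^{vk}_tz^{vk}_t)_1\,dy_t+\Pi\Big(\sum_k(\Phi^{vk}_tz^{vk}_t)_2\,a_t\Big)dt+\eta\,d\xi^v_t.\tag{16}$$

We add pure-noise coordinates to make the dimension exactly $d$.

This memory is triangular, with $|c|^2\le d^3$. Its gain has bounded coefficients because $\phi_l(t)=\mathbb E^e[X_l\beta^{vk}_t]/\mathbb E^eX_l^2$ at a child, and the first component of (14) is bounded in $L^2$ uniformly in $t$. Finally, define the running cost

$$\ell(t,z,u)=\Pi\Big(\sum_{k=1}^n\langle\Phi^{(k)}_tz^{(k)},\psi(t,u)\rangle\Big).\tag{17}$$

**Theorem 1.** Let $\|\beta\|\le1$. The coefficients of (16) and (17) do not depend on the policy of controller $i$. For every such policy,

$$\mathbb E^c\int_0^1\big|\ell(t,z_t,u_t)-\langle\rho_t(\beta),a_t\rangle\big|dt\le C\frac{\log d}{\sqrt d},\qquad \sup_t\mathbb E^c|z_t|^2\le Cd.\tag{18}$$

*Proof.* See Appendix B. ∎

### B. Derivation of near-optimal control functions

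Minimizing $\mathbb E^c\int\ell\,dt$ is a completely observable control problem for $z$, so it has an optimal feedback $u(t,z)$. Because (18) holds for all policies, this feedback is an approximate best response in the original problem. Its memory does not grow with the memories of the others. Repeating the step for each controller gives our main result.

**Theorem 2.** For every problem of Sec. II and every integer $d\ge2$, there are controllers $\hat u$ of the form (7), with triangular $d$-dimensional memories and noise level $\eta=1/d$, such that

$$J[\hat u]\le J^*+C\Gamma\,\frac{\log d}{\sqrt d}.\tag{19}$$

Each of their memories has size at most $\frac72d\log d+Cd$ at every time. Consequently, for $B\ge2$,

$$J_B-J^*\le C\Gamma\,\frac{(\log B)^{3/2}}{\sqrt B}.\tag{20}$$

*Proof.* See Appendix C. ∎

The number of controllers enters only through $\mathcal E$ and $\Gamma$. For example, suppose that the observation drifts are uniformly bounded functions of $(t,x)$. Suppose also that $g$ is fixed, and that $h^0$ and $f$ are averages over $i$ of terms depending on $(t,x,u^i)$ and satisfying (5) with uniform bounds. Then $\Gamma_i=O(1/N)$, so (19) is uniform in $N$.

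## V. LOWER BOUNDS

### A. Problem formulation

We use a two-controller problem in which the state is simple, but the first controller's estimate of it is hard to estimate.

Let $T=3$. The state $x=(\theta,\zeta)$ is constant in time and uniform on $\{\pm1\}^p\times\{\pm1\}$. The control sets are $U^1=[-1,1]^p$ and $U^2=\{\pm1\}$. Divide $[0,1)$ into $K=q^p$ equal slots, indexed by $k\in\{1,\dots,q\}^p$. For $t$ in slot $k$, put $\chi_t(u^1)=\cos(\pi k\cdot u^1)$. This function is Lipschitz in $u^1$ with constant $\Lambda=\pi q\sqrt p$.

For $0<\alpha\le1/2$, let $g=0$ and

$$\begin{aligned}
h^1&=\theta\,1_{[0,1)}(t),\qquad h^2=\alpha\zeta\chi_{t-1}(u^1)\,1_{[1,2)}(t),\\
f&=|u^1-\theta|^2\,1_{[1,3)}(t)-\alpha\Lambda^{-2}\zeta\chi_{t-2}(u^1)u^2\,1_{[2,3)}(t).
\end{aligned}\tag{21}$$

Controller 1 first estimates $\theta$. Controller 2 then watches controller 1, and finally tries to coordinate with it.

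Assumption 1 holds with $\psi^2=u^2$ and with $\psi^1$ proportional to $(u^1,|u^1|^2,\chi_{t\bmod1}(u^1))$. Thus $\mathcal E$ and $\Gamma$ are bounded in terms of $p$ alone.

### B. Comparison with a single controller

**Theorem 3.** Consider problems with $b=\sigma=h^0=0$, whose constant state takes values in a finite set $\mathcal X$.

(i) If $N=1$, then $J_B-J^*\le12(1+\mathcal E)\Gamma e^{-B/|\mathcal X|}$.

(ii) For every integer $p\ge1$, there is a constant $C_p$ with the following property. For every $B\ge1$, some problem (21), with $N=2$, $|\mathcal X|=2^{p+1}$ and $\mathcal E,\Gamma\le C_p$, satisfies

$$J_B-J^*\ge C_p^{-1}B^{-1/2-2/p}.$$

This holds even if the only restriction is on the memory of controller 2 at time $2$.

*Proof.* See Appendix D. ∎

### C. Sharpness of the upper bound

**Theorem 4.** For every $B\ge2$, there are problems with $N=1$ and $\Gamma\le3$ of each of the following kinds:

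(i) $\mathcal E\le3$ and $J_B-J^*\ge C_0^{-1}B^{-1/2}$;

(ii) $\mathcal E\le C_0\log B$ and $J_B-J^*\ge1/100$.

*Proof.* See Appendix E. ∎

Part (i) shows that (20) is sharp up to its logarithm. Part (ii) shows that the constant in (20) must grow exponentially with $\mathcal E$.

All these lower bounds are worst-case statements, in which the hard problem depends on $B$. Their comparison policies are deterministic functions of the observations, so they do not rely on randomization in the definition of $J^*$.

## VI. CONCLUSION

For the bounded-signal problems of Sec. II, ML-DSC approximates the conventional DSC with about $\epsilon^{-2}$ memory variables, or nats, per controller. The number of nats is optimal in the worst case up to logarithms. Two controllers can require almost this much even when one controller facing the same state needs only logarithmically many.

The results have three limits. They do not cover the unbounded LQG problem of [1], or observation drifts that depend on the observer's own control. They restrict the size of the memory but attach no running cost to it. They concern the global optimum of ML-DSC, and do not assert that an HJB–FP iteration finds that optimum.

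## APPENDIX

### A. Proof of Lemma 1

The bound on $Z$ follows from the Kunita–Watanabe decomposition. Since $M$ and $y$ are independent, Itô's formula gives

$$d(LM)=L\,dM+LM\,(Ha)\cdot dw+LMh^\top dy+LZHa\,dt.$$

By (9) and the Doob and Cauchy–Schwarz inequalities, each stochastic integral has an integrable square root of its quadratic variation.

The processes $M$ and $w$ remain martingales when the controller's whole $\sigma$-field is added to $\mathcal G_0$. Hence $\mathbb E^e$ annihilates the first two integrals. It commutes with the third: this is clear for simple integrands, and it extends by the Minkowski and Burkholder–Davis–Gundy inequalities. This proves (10).

Let $G=\int_0^1\bar f^idt+g(x_1)$, which is a variable of the environment. Then

$$J=\mathbb E[L_1G]+\mathbb E^c\int_0^1\langle\rho_t(F),a_t\rangle dt.$$

Apply (10) to $M_t=\mathbb E^e[G|\mathcal G_t]$ and take expectations. This gives (11) with $\bar J=\mathbb E^eG$ and $\beta=F+(ZH)^*$. Finally,

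$$\|\beta\|\le\sup|F|+\sup|H|_{\rm op}\|G\|_2\le\Gamma_i.\qquad∎$$

### B. Proof of Theorem 1

*Step 1: the residuals are almost invisible.* We claim that, for every square-integrable process $r$ of the environment and every integer $l_0\ge0$,

$$\|\rho(r)\|\le e^{\mathcal E/2}\Big((l_0+1)\|r\|_{\rm op}+\sqrt{\mathcal E}\,2^{-l_0/2}\|r\|\Big).\tag{22}$$

We use the dyadic argument of Rademacher and Menshov. With $t_l=2^{-l}\lfloor2^lt\rfloor$ for $t<1$,

$$L_t=1+\sum_{l=1}^{l_0}(L_{t_l}-L_{t_{l-1}})+(L_t-L_{t_{l_0}}).$$

The constant term contributes at most $\|r\|_{\rm op}$ to $\|\rho(r)\|$.

On a dyadic interval of length $2^{-l}$, the $l$th summand is either zero or the increment $\Delta L$ over the preceding interval. Apply the definition of $\|r\|_{\rm op}$ to each such increment, with the controller's sample point fixed. The squared contribution of level $l$ is at most

$$\|r\|_{\rm op}^2\sum\mathbb E(\Delta L)^2\le e^{\mathcal E}\|r\|_{\rm op}^2,$$

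because the increments are orthogonal.

By Cauchy–Schwarz and (9), the squared contribution of the last term is at most $\mathcal Ee^{\mathcal E}2^{-l_0}\|r\|^2$. This proves (22).

Take $l_0=\lceil\log_2d\rceil$, and let $\epsilon=C\log d/\sqrt d$ with $C$ large enough. Then (13), (15) and (22) give $\|\rho(r^v)\|\le2^{-|v|}\epsilon$.

*Step 2: the error at one node.* Put

$$e_v=\|\Phi^vz^v-\rho(\beta^v)\|.$$

At a leaf, $e_v=\|\rho(r^v)\|$, and we set $\delta_v=0$. At any other node, subtracting (10) from (16) gives

$$z^v_t-\rho_{t\wedge t_v}(M^v)=R_t+\int_0^tV_sds,$$

where

$$R_t=\eta\xi^v_t+\sum_k\int_0^t\big(\Phi^{vk}_sz^{vk}_s-\rho_s(\beta^{vk})\big)_1dy_s,\qquad V_t=\Pi\hat\mu_t-\mu_t,$$

$$\hat\mu_t=\sum_k(\Phi^{vk}_tz^{vk}_t)_2a_t,\qquad \mu_t=1_{t<t_v}\,\rho_t(Z^vH)a_t.$$

Define $\delta_v=\|R_1\|_2+\|\int_0^1|V_s|ds\|_2$. The estimates below show, by induction from the leaves, that all these quantities are finite.

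Since $R$ is a martingale, Jensen's inequality and (13) give

$$\mathbb E^c\int_0^1|\Phi^v_tR_t|^2dt\le\mathbb E^c\int_0^1|\Phi^v_tR_1|^2dt=\|R_1\|_2^2.$$

Minkowski's inequality and (13) give, pathwise,

$$\Big(\int_0^1\Big|\Phi^v_t\int_0^tV_sds\Big|^2dt\Big)^{1/2}\le\int_0^1|V_s|ds.$$

For a fixed sample point of the controller, $L_t$ is $\mathcal G_t$-measurable. Therefore $\rho_t(\beta^v)-\Phi^v_t\rho_t(M^v)=\rho_t(r^v)$. Since $\Phi^v$ vanishes after $t_v$, we obtain

$$e_v\le\delta_v+2^{-|v|}\epsilon.\tag{23}$$

*Step 3: the contribution of the children.* The noise satisfies

$$\|\eta\xi^v_1\|_2=\sqrt{2d_v}/d\le2^{-|v|}/\sqrt d.$$

The projection $\Pi$ is nonexpansive, so $|V_t|\le|\hat\mu_t-\mu_t|+|\mu_t|^2/d$. Also $|\mu_t|^2\le\mathbb E^eL_t^2\cdot\mathbb E^e|Z^v_tH_t|^2$. By (9) and (15),

$$\Big\|\int_0^1|\mu_t|^2dt\Big\|_2\le\mathcal Ee^{3\mathcal E}64^{-|v|}.$$

Let $\gamma=\Phi^{vk}z^{vk}-\rho(\beta^{vk})$, which is supported on $I_k$. By the Itô isometry and Cauchy–Schwarz on $I_k$, it contributes at most

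$$\|\gamma_1\|+n^{-1/2}\|\gamma_2\|\le\|\gamma\|=e_{vk}$$

to $\delta_v$. Hence

$$\delta_v\le2^{-|v|}\epsilon+\sum_ke_{vk}.\tag{24}$$

*Step 4: summation.* Iterate (23) and (24), and use (12). The sum $\sum_ke_{(k)}$ over the roots is at most $2^{n+2}\epsilon$, and so is every $\delta_v$.

Treating the projection in (17) as in Step 3, the first expression in (18) is at most

$$\sum_ke_{(k)}+\|\rho(\beta)\|^2/d\le2^{n+2}\epsilon+e^{\mathcal E}/d.$$

Moreover, $\|z^v_t\|_2\le e^{\mathcal E/2}+\delta_v\le C$. There are at most $d$ nonempty blocks, which gives the second bound in (18). ∎

### C. Proof of Theorem 2

*Step 1: optimal feedback for the reduced problem.* We use the standard backward-equation argument for drift control. Let $\hat J=\mathbb E^c\int_0^1\ell(t,z_t,u_t)dt$ and

$$\mathcal H(t,z,q)=\min_{u\in U^i}\{\ell(t,z,u)+\eta^{-1}q\cdot c(t,z,u)\}.$$

For any policy, put $\tilde\xi=\xi+\eta^{-1}\int c\,dt$. Under an equivalent measure, $(y,\tilde\xi-\xi_0)$ is a Wiener process and $dz=\kappa(t,z)dy+\eta\,d\tilde\xi$. This equation does not involve the policy. Consider

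$$-dY_t=\mathcal H(t,z_t,q_t)dt-q_t\cdot d\tilde\xi_t-q'_t\cdot dy_t,\qquad Y_1=0.$$

We use the following result [12, Theorems 2.1 and 4.1]. Suppose that the forward coefficients are Borel, uniformly Lipschitz in $z$, and of linear growth. Suppose that the driver is Borel, uniformly Lipschitz in $q$, and bounded at $q=0$. Then the backward equation has a unique square-integrable solution, and this solution is a Borel function of $(t,z_t)$.

These hypotheses hold here. Write $Y_t=Y(t,z_t)$ and $q_t=q(t,z_t)$, with functions that do not depend on the policy. The density between the two measures is square-integrable, so the integrals of $q$ against $\xi$ and of $q'$ against $y$ have zero mean under $Q^c$. Thus

$$\hat J=\mathbb E^cY(0,z_0)+\mathbb E^c\int_0^1\big(\ell+\eta^{-1}q_t\cdot c-\mathcal H\big)dt.$$

The integrand is nonnegative. It vanishes for a Borel minimizer $\hat u(t,z)$ in $\mathcal H(t,z,q(t,z))$, which exists by measurable selection. Hence $\hat u$ minimizes $\hat J$ over all policies.

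*Step 2: replacing the controllers.* Start from any policies. If $\Gamma_i=0$, then $J$ does not depend on policy $i$, and we give that controller a constant control and a pure-noise memory. Otherwise, apply Theorem 1 to $\beta/\Gamma_i$, with $\beta$ from Lemma 1. For every policy of controller $i$,

$$|J-\bar J-\Gamma_i\hat J|\le C\Gamma_i\log d/\sqrt d.$$

Replacing policy $i$ by $\hat u$ therefore increases $J$ by at most twice this amount.

The replacement is again a policy, so we may perform it for $i=1,\dots,N$ in turn. Starting sufficiently close to $J^*$ gives (19). The moment bound in (18) is a statement about $Q^i$ alone, so later replacements preserve it.

*Step 3: the size of the memories.* Use the reformulation of Sec. III-B with the final policies. Fix $t$, and put $\tau=\min(t,d^{-5})$. Let $Q'$ be obtained from $Q^c$ by the Girsanov transformation of $\xi$ that removes the drift $c$ on $[t-\tau,t]$. Call the new noise $\xi'$.

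Under $P$, $\xi-\xi_0$ is still a Wiener process. The relative entropy therefore satisfies

$$D(P\,\|\,Q^e\otimes Q')\le\frac{\mathcal E}2+\frac{\tau\sup|c|^2}{2\eta^2}\le\frac{\mathcal E+1}2.$$

Suppose first that $t\ge d^{-5}$. Under $Q'$, condition on the past at time $t-\tau$, on $y_{0:t}$, and on the Brownian bridge of $\xi'$ over $[t-\tau,t]$. The increment $\Delta=\xi'_t-\xi'_{t-\tau}$ remains $\mathcal N(0,\tau I)$. By triangularity, each block of $z_t$ equals $\eta$ times the same block of $\Delta$, plus a function of later blocks of $\Delta$. The conditional density of $z_t$ is thus at most

$$(2\pi\eta^2\tau)^{-d/2}\le d^{7d/2}.$$

If $t<d^{-5}$, condition on $y_{0:t}$ and $\xi'-\xi_0$, and use $\xi_0$ in place of $\Delta$. The same bound follows. In both cases, averaging shows that the $Q'$-density of $z_t$ given $y_{0:t}$ is at most $d^{7d/2}$.

Mutual information is at most the relative entropy with respect to any product measure. Choose the product of the density $2^{-d}e^{-\sum_l|z_l|}$ and Wiener measure. Then

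$$I(z_t;y_{0:t})\le\frac{\mathcal E+1}2+\frac72d\log d+d\log2+\sqrt d\,\mathbb E_P|z_t|.$$

By (9) and (18), $\mathbb E_P|z_t|\le C\sqrt d$. This proves the size bound.

For (20), take $d=\lfloor B/(C\log B)\rfloor$ with $C$ large enough. If this is less than $2$, use constant controls instead. They lose at most $2e^{\mathcal E/2}\Gamma$ by (11), which is within (20) after enlarging its constant. ∎

### D. Proof of Theorem 3

**Part (i).** Let $\eta=\sqrt2(1+\mathcal E)e^{-B/|\mathcal X|}$. If $\eta>1$, use a constant control, which loses at most $2\Gamma$. Otherwise store

$$z^x_t=\int_0^th(s,x)\cdot dy_s+\eta\xi^x,\qquad x\in\mathcal X,$$

where the $\xi^x$ are independent standard Gaussian variables.

Under $P$, the $\xi^x$ are independent of $y$, and each integral has second moment at most $2\mathcal E+2\mathcal E^2$. By the capacity bound for the Gaussian channel, the memory has size at most

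$$\frac{|\mathcal X|}2\log\frac{2(1+\mathcal E)^2}{\eta^2}=B.$$

The memory determines $L_t(x)e^{\eta\xi^x}$, where $L_t(x)$ is the likelihood of $x$. Up to a constant, the cost is

$$\mathbb E^c\int_0^T\sum_xP(x_0=x)L_t(x)\langle F(t,x),a_t\rangle dt.$$

Minimize the integrand with the perturbed likelihoods in place of the true ones. The loss is at most $2\Gamma\,\mathbb E|e^{\eta\xi^x}-1|\le8\Gamma\eta$, which proves (i).

**Part (ii).** We use the reformulation of Sec. III-B for controller 2.

*Step 1: two elementary facts.* Let $\int s\,dy$ denote integration over the unit time interval on which a signal is sent. For $s$ in the unit ball of $L^2[0,1]$, put

$$S(s)=e^{-\alpha^2|s|^2/2}\sinh\Big(\alpha\int s\,dy\Big).$$

Gaussian integration gives

$$\mathbb E^c[S(s)S(s')]=\sinh(\alpha^2\langle s,s'\rangle),\qquad\Big\|S(s)-\alpha\int s\,dy\Big\|_2\le\alpha^3.\tag{25}$$

Suppose that, up to time $\tau$, the observation drift is $\alpha\zeta s$ on this interval and zero elsewhere. Here $s$ is determined by the environment, and $\zeta$ is an independent uniform sign. Let $z$ be a memory at time $\tau$ of size at most $B$. If $Y_k=\int\phi_kdy$ for finitely many orthonormal $\phi_k$, then

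$$\sum_k\mathbb E^c\big(\mathbb E^c[Y_k|z]\big)^2\le4B.\tag{26}$$

To see this, note that the density of $P$ with respect to $Q^c$ on the controller's past is

$$\mathbb E^e\Big[e^{-\alpha^2|s|^2/2}\cosh\Big(\alpha\int s\,dy\Big)\Big]\ge\frac12.$$

It depends only on $y$, so the conditional law $P_{z|y}$ is the same under both measures. Hence

$$I_{Q^c}(z;y_{0:\tau})\le\mathbb E^cD(P_{z|y}\,\|\,P_z)\le2B.$$

A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. Applying this to the law of $(Y_k)$ given $z$ proves (26).

*Step 2: reduction of the cost.* The conditional mean of $\theta$ given all information of controller 1 is $\hat\theta=\tanh(y^1_1)$, taken coordinatewise. At the point $\tanh r$, each coordinate has density $(2\pi e)^{-1/2}e^{-r^2/2}\cosh^3r$, which is bounded. Hence the law of $\hat\theta$ is at most $A^2$ times the uniform law on $[-1,1]^p$, for some $A=A(p)\ge1$.

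Write $\chi=\chi_\cdot(\hat\theta)\in L^2[0,1]$ and $\lambda=A/\sqrt K$, and assume $\lambda\le1/2$. The cosines are orthogonal under the uniform law. Therefore, for deterministic $\phi$ and any square-integrable variable $X$ of the environment,

$$\|\langle\phi,\chi\rangle\|_2\le\lambda|\phi|,\qquad|\mathbb E^e[X\chi]|\le\lambda\|X\|_2,\qquad\mathbb E^e|\chi|^2\ge\frac14.\tag{27}$$

The second bound is the adjoint of the first. The third follows from $2\cos^2r=1+\cos2r$ and the same orthogonality, which give $\mathbb E^e|\chi|^2\ge(1-\lambda)/2$.

For any policies, put

$$s_t=\chi_t(u^1_{t+1}),\qquad\bar s_t=\chi_t(u^1_{t+2}),\qquad\epsilon_1=\|s-\chi\|,\qquad\epsilon_2=\|\bar s-\chi\|,$$

$$W=\mathbb E_P\int_0^1\zeta\bar s_tu^2_{t+2}dt,\qquad J_0=2\,\mathbb E_P|\theta-\hat\theta|^2.$$

The tracking cost equals $J_0+\mathbb E_P\int_1^3|u^1_t-\hat\theta|^2dt$. By the Lipschitz bound on $\chi_t$,

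$$\Lambda^2(J-J_0)\ge\epsilon_1^2+\epsilon_2^2-\alpha W,\tag{28}$$

with equality if $u^1=\hat\theta$ on $[1,3]$.

*Step 3: unlimited memory.* Let $Y_k$ be $\sqrt K$ times the increment of $y^2$ over slot $k$ of $[1,2)$. Take $u^1=\hat\theta$ on $[1,3]$, and $u^2=\operatorname{sign}Y_k$ on slot $k$ of $[2,3)$.

Given $(\hat\theta,\zeta)$, $Y_k$ is Gaussian with variance one and mean $\mu=\alpha\zeta\cos(\pi k\cdot\hat\theta)/\sqrt K$. For $|\mu|\le1$, such a variable satisfies $\mu\,\mathbb E\operatorname{sign}Y_k\ge\mu^2/2$. By (27), this policy attains

$$W\ge\frac{\alpha}{8\sqrt K}.\tag{29}$$

*Step 4: limited memory.* Let controller 1 be arbitrary, and let controller 2 have a memory $z$ of size at most $B$ at time $2$. The sign $\zeta$ is independent of $(s,\bar s,\chi)$. Averaging over it gives

$$W=\mathbb E^c\int_0^1u^2_{t+2}\,\Psi_tdt,\qquad\Psi=\mathbb E^e[\bar s\,S(s)].$$

Since $\Psi$ is determined by $y^2_{0:2}$, the memory property gives $W\le\|\mathbb E^c[\Psi|z]\|$. Split $\Psi$ into four terms:

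$$\begin{aligned}
\Psi^1&=\alpha\,\mathbb E^e\Big[\chi\int\chi\,dy\Big],&
\Psi^2&=\alpha\,\mathbb E^e\Big[\chi\int(s-\chi)dy\Big],\\
\Psi^3&=\mathbb E^e\Big[\chi\Big(S(s)-\alpha\int s\,dy\Big)\Big],&
\Psi^4&=\mathbb E^e[(\bar s-\chi)S(s)].
\end{aligned}$$

By (27), $\Psi^1$ is a linear function of $(Y_k)$ with operator norm at most $\alpha\lambda^2$. Hence (26) gives $\|\mathbb E^c[\Psi^1|z]\|\le2\alpha\lambda^2\sqrt B$. By (25) and (27), $\|\Psi^2\|\le\alpha\lambda\epsilon_1$ and $\|\Psi^3\|\le\alpha^3\lambda$.

For the last term, let primes denote an independent copy of the environment. The identity

$$\langle s,s'\rangle=\langle\chi,s'\rangle+\langle s-\chi,\chi'\rangle+\langle s-\chi,s'-\chi'\rangle$$

and (27) give $\|\langle s,s'\rangle\|_2\le3\lambda+\epsilon_1^2$. By (25) and Cauchy–Schwarz,

$$\|\Psi^4\|^2=\mathbb E\big[\langle\bar s-\chi,\bar s'-\chi'\rangle\sinh(\alpha^2\langle s,s'\rangle)\big]\le2\alpha^2\epsilon_2^2(3\lambda+\epsilon_1^2).$$

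Combining the four bounds, and using $ab\le(a^2+b^2)/2$ three times, we obtain

$$\begin{aligned}
\alpha W&\le2\alpha^2\lambda^2\sqrt B+\alpha^2\lambda\epsilon_1+\alpha^4\lambda+3\alpha^2\sqrt\lambda\,\epsilon_2+2\alpha^2\epsilon_1\epsilon_2\\
&\le\epsilon_1^2+\epsilon_2^2+2\alpha^2\lambda^2\sqrt B+6\alpha^4\lambda.
\end{aligned}\tag{30}$$

This bound includes every attempt by controller 1 to help through signaling.

*Step 5: choice of parameters.* By (28)–(30),

$$\Lambda^2(J-J^*)\ge\frac{\alpha^2}{\sqrt K}\Big(\frac18-2A^2\sqrt{\frac BK}-6\alpha^2A\Big).$$

Take $\alpha^2=1/(192A)$, and let $q$ be the least integer with $K=q^p\ge(64A^2)^2B$. Then $\lambda\le1/2$, and the bracket is at least $1/16$. Since $K\le2^p(64A^2)^2B$ and $\Lambda^2=\pi^2pK^{2/p}$, the claim follows. ∎

### E. Proof of Theorem 4

**Part (i).** Remove controller 1 from the preceding example, and take $p=1$. Let the constant state be $(\hat\theta,\zeta)$, with $\hat\theta$ uniform on $[-1,1]$ and $\zeta$ an independent uniform sign. Put

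$$h=\alpha\zeta\chi_{t-1}(\hat\theta)1_{[1,2)},\qquad f=-\zeta\chi_{t-2}(\hat\theta)u\,1_{[2,3)}.$$

Then $\mathcal E,\Gamma\le3$ and $J=-W$. The bounds (29) and (30) hold with $A=1$ and $\epsilon_1=\epsilon_2=0$. The parameters of Step 5 give

$$J_B-J^*\ge\frac{\alpha}{16\sqrt K}\ge C_0^{-1}B^{-1/2}.$$

**Part (ii).** Let $K$ be the least power of two with $K\ge400B$. Let $\phi_1,\dots,\phi_K$ be Walsh functions, which are orthonormal and $\pm1$-valued on $[0,1]$. The constant state $(k,\zeta)$ is uniform on $\{1,\dots,K\}\times\{\pm1\}$, and $u\in\{\pm1\}$. With $\alpha=1/10$ and $R^2=4\log(100K)$, put

$$h=\alpha\zeta\phi_k(t)1_{[0,1)}+R\,\phi_k(t-1)1_{[1,2)},\qquad f=-\zeta u\,1_{[2,3)}.$$

Then $\Gamma=3$ and $\mathcal E=3R^2\le C_0\log B$. Let $Y_l=\int_0^1\phi_ldy$.

With unlimited memory, decode $k$ by the largest correlation on $[1,2)$, and call the result $\hat k$. The error probability is at most $Ke^{-R^2/4}=1/100$. The control $u=\operatorname{sign}Y_{\hat k}$ gives

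$$-J\ge\alpha/2-2/100=0.03.$$

Now suppose that the controller has a memory $z$ of size at most $B$ at time $1$. Let $L^k$ be the likelihood factor of $k$ on $[1,2)$. Then

$$\mathbb E_P[\zeta u_t]=\frac1K\sum_k\mathbb E^c[S(\phi_k)L^ku_t],\qquad t\ge2.$$

By the memory property, the conditional expectation of $L^ku_t$ given the past at time $1$ is a function of $z$. Its modulus is at most one. Hence (25) and (26) give

$$-J\le\frac1K\sum_k\big\|\mathbb E^c[S(\phi_k)|z]\big\|_2\le2\alpha\sqrt{B/K}+\alpha^3\le0.011.$$

The gap exceeds $1/100$. ∎

## REFERENCES

[1] T. Tottori and T. J. Kobayashi, "Mean-field control approach to decentralized stochastic control with finite-dimensional memories," arXiv:2209.05067, 2022.

[2] T. Tottori and T. J. Kobayashi, "Memory-limited partially observable stochastic control and its mean-field control approach," arXiv:2203.10682, 2022.

[3] S. Pradhan and S. Yüksel, "Controlled diffusions under full, partial and decentralized information: Existence of optimal policies and discrete-time approximations," arXiv:2311.03254, 2023.

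[4] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Mach. Learn. Res.*, vol. 23, 2022.

[6] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[7] H. S. Witsenhausen, "Equivalent stochastic control problems," *Math. Control Signals Systems*, vol. 1, 1988.

[8] P. Poupart and C. Boutilier, "Value-directed compression of POMDPs," in *Advances in Neural Information Processing Systems*, 2002.

[9] S. Lototsky, R. Mikulevicius, and B. L. Rozovskii, "Nonlinear filtering revisited: A spectral approach," *SIAM J. Control Optim.*, vol. 35, 1997.

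[10] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[11] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, 1999.

[12] N. El Karoui, S. Peng, and M. C. Quenez, "Backward stochastic differential equations in finance," *Math. Finance*, vol. 7, 1997.
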